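# Scaling Payments in Crowdsourcing Forever with a Finite Stock of Gold Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Paying workers for quality requires a reference against which their answers can be checked. Gold tasks are expensive and cannot safely be reused, while peer answers can be forged by a coalition. We ask how many gold tasks a requester needs in total to pay for good work, and withhold pay from bad work, on every interval of an infinite horizon.

We answer this question for every crowd model that consists of finitely many linear hypotheses. Up to an arbitrarily small change of parameters, the optimal stock is exactly the number of samples needed in a learning game where the crowd announces the distribution of its reports in advance. If one unknown worker out of $n$ errs independently at a known rate and all others collude, the optimal stock is $\Theta((n/\Delta+1/\Delta^2)\ln(1/\delta))$, where $\Delta$ is the gap between good and bad proficiency and $\delta$ is the failure probability. We also give an efficient reputation mechanism, PeeRBoost, that needs only a finite stock.

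## Introduction

A requester who cannot impose fines can still discourage spam by scaling payments with a reputation. The PropeRBoost mechanism (Radanovic and Faltings 2016) does so with a multiplicative update related to the influence limiter (Resnick and Sami 2007). Its guarantees assume an estimator of the correct answer that has known accuracy on every scored task. Its authors point out that an estimator built from peer reports is only as good as the peers' behavior.

Both usual sources of such an estimator are fragile. Colluding workers learn to recognize gold tasks that are reused (Checco, Bates, and Demartini 2020), so a long-running system appears to need an endless supply. Workers can defeat peer comparison by coordinating on cheap signals. For a large class of mechanisms, peer comparison does not even lower the necessary rate of spot checks (Gao, Wright, and Leyton-Brown 2016). Trust can be propagated from a few gold tasks (Goel and Faltings 2019), provided that each worker follows a consistent strategy.

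The closest results concern learning from an adversarial crowd. Steinhardt, Valiant, and Charikar (2016) curate one batch of items with few trusted ratings. Awasthi et al. (2017) learn a classifier with $2/\alpha$ verified labels when an $\alpha$ fraction of the workers never err, and Zeng and Shen (2021) allow those workers an error rate below $\alpha/16$. Canetti, Linder, and Wagaman (2025) compare models with the help of two provers, one of whom is honest.

These works solve a single learning task, and they verify items after the answers are in. A gold task, however, is planted before anyone answers it. This permits a *feint*: a coalition lies until a dispute makes gold likely, behaves well while the gold is spent, and then starts again. We examine whether any finite stock can survive an unlimited number of feints.

**Contribution:** We show that it can, and we determine how large it must be.

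- Theorem 1, our main result, equates the optimal stock with the sample complexity of a game in which the crowd announces its behavior. No constant factor is lost, so feints do not cost the requester a single extra gold task.
- Theorem 2 solves this game, up to constants, when a single unknown worker is reliable. Her accuracy may be barely above chance. With no assumption on the crowd, no finite stock suffices.
- Theorems 3 and 4 analyze an efficient mechanism whose misallocated pay on an interval is logarithmic in the starting time and in the number of workers.

The announced game is an instance of "knows what it knows" learning (Li et al. 2011). Our elimination of hypotheses follows the $k$-meteorologists algorithm (Diuk, Li, and Leffler 2009), whose experts, unlike workers, reveal their probabilities. We also use calibration (Foster and Vohra 1998; Kakade and Foster 2008), Perchet's (2011) idea of calibrating on the observable part of an outcome, and the balancing argument of Blackwell (1956).

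## Preliminaries

In each period $t=1,2,\dots$, a task is answered by $n$ workers. Answers come from a finite set. The *outcome* of a period consists of the correct answer $\theta$ and the reports $X=(X_1,\dots,X_n)$, and we write $Y_w=\mathbb 1_{X_w=\theta}$. For a distribution $\mu$ of outcomes, $\bar\mu$ is the distribution of the reports, and $p_w(\mu)=\mathbb E_\mu(Y_w)$ is the *proficiency* of worker $w$.

A *hypothesis* is a polytope $C$ of outcome distributions, and $\bar C=\{\bar\mu:\mu\in C\}$. A *crowd model* is a finite set of hypotheses. An adversary, called the *crowd*, secretly fixes one hypothesis $C$ from the model. Each period then proceeds as follows.

1. The mechanism publishes scales $\sigma_{w,t}\in[0,1]$, which multiply the workers' payments. It privately decides whether to post a gold task.
2. The crowd chooses $\mu_t\in C$. It knows the scales, all earlier outcomes, and which earlier tasks were gold, but not the current decision.
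3. The outcome is drawn from $\mu_t$. The mechanism observes the reports, and observes $\theta$ only if the task is gold.

We write $p_{w,t}=p_w(\mu_t)$. The *stock* of a mechanism is the largest number of gold tasks it can ever use.

Our main example is the model with *one reliable worker*. Answers are binary and $q\in(\frac12,1)$ is given. Hypothesis $C_j$ says that $Y_j$ has mean $q$ and is independent of $\theta$ and the other reports jointly. The other workers may know $\theta$ and coordinate in any way.

### Sound Mechanisms

Fix thresholds $0<p_l<p_u<1$ and put $\Delta=p_u-p_l$. A mechanism is *sound*, with failure probability $\delta$ and *slack* $R_1,R_2,\dots>0$, if against every crowd the following holds with probability at least $1-\delta$. For all workers $w$ and all $s\le T$:

$$\sum_{t=s}^T\sigma_{w,t}\,(p_l-p_{w,t})\le R_s, \tag{1}$$

$$\sum_{t=s}^T(1-\sigma_{w,t})\,(p_{w,t}-p_u)\le R_s. \tag{2}$$

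The left side of (1) is the negative of the gain used by Radanovic and Faltings (2016). We bound it on every interval, so a reputation cannot be built up and then cashed out. If a worker stays below $p_l-c$ from period $s$ on, her remaining scales sum to at most $R_s/c$. If she stays above $p_u+c$, she forgoes at most $R_s/c$.

We denote by $G(p_l,p_u,\delta)$ the least stock of a sound mechanism, with any slack allowed. It may be infinite.

### The Announced Game

In the announced game, an opponent secretly fixes a hypothesis $C$. In each step it announces some $\nu\in\bar C$, and a learner makes one of two moves.

- It *buys* a sample. The opponent picks $\mu\in C$ with $\bar\mu=\nu$, and both see one outcome drawn from $\mu$.
- It issues a *verdict* $v\in\{0,1\}^n$. The verdict is *wrong* if, for some $w$ and some $\mu\in C$ with $\bar\mu=\nu$, either $v_w=1$ and $p_w(\mu)<p_l$, or $v_w=0$ and $p_w(\mu)>p_u$.

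Both players may randomize. The opponent sees all moves and may stop at any time. We denote by $K(p_l,p_u,\delta)$ the least $k$ for which some learner never buys more than $k$ samples and, against every opponent, avoids all wrong verdicts with probability at least $1-\delta$.

### Accounts

We repeatedly use Ville's inequality (Ville 1939): a nonnegative supermartingale that starts at $a$ ever exceeds $a/\delta'$ with probability at most $\delta'$.

**Lemma 1.** *Let $\eta>0$, let $\xi_t$ be an adapted sequence with $|\eta\xi_t|\le\frac12$, and put $S_{s,T}=\sum_{t=s}^T(\xi_t-\eta\xi_t^2)$.*

*(a) Suppose that in each period an account receives a nonnegative deposit and is then multiplied by $1+\eta\xi_t$. If it holds at least $d$ after the deposit of period $s$ and never exceeds $W$, then $S_{s,T}\le\frac1\eta\ln(W/d)$ for all $T\ge s$.*

*(b) Suppose that each $\xi_t$ has nonpositive conditional mean. Then, for fixed $s$, with probability at least $1-\delta'$ we have $S_{s,T}\le\frac1\eta\ln(1/\delta')$ for all $T\ge s$.*

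*Proof.* Since $\ln(1+y)\ge y-y^2$ for $y\ge-\frac12$, we have $e^{\eta S_{s,T}}\le\prod_{t=s}^T(1+\eta\xi_t)$. In case (a) this product is at most $W/d$. In case (b) it is a nonnegative supermartingale. □

## The Optimal Stock of Gold Tasks

A mechanism sees one noisy report vector per period, and only after it has committed to its move. A learner knows the exact report distribution before it moves. Our main result is that this advantage is worth no gold tasks.

**Theorem 1.** *For every crowd model and every $0<\gamma<\min(\Delta/2,\delta,1-\delta)$:*

$$K(p_l-\gamma,\,p_u+\gamma,\,\delta+\gamma)\ \le\ G(p_l,p_u,\delta)\ \le\ K(p_l+\gamma,\,p_u-\gamma,\,\delta-\gamma).$$

*When the right side is finite, it is attained with slack $R_s=O(\ln 2s)$, where the constant depends on the model and the parameters.*

Along any line $\gamma\mapsto(p_l-\gamma,p_u+\gamma,\delta+\gamma)$, the function $K$ is monotone with values in $\mathbb N\cup\{\infty\}$. Hence $G=K$ at all but countably many points of every such line.

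### From a Mechanism to a Learner

*Proof of the left inequality.* Take a sound mechanism with finite stock $k$ and slack $R$. Choose $\kappa\in(0,1)$ with $k\kappa\le\gamma/2$, and then an integer $J$ with $(1-\frac{\kappa}{2n})^{J/2}\le\gamma/2$.

The learner simulates one run of the mechanism. When $\nu$ is announced, it lays out $J$ consecutive windows of upcoming periods, where a window starting at $s$ is longer than $2R_s/\gamma$. It feeds the mechanism independent reports drawn from $\nu$.

If the mechanism posts a gold task, the learner buys a sample, feeds it in, and ends the step. If all $J$ windows pass without gold, the learner issues a verdict. It sets $v_w=1$ exactly when the average scale of $w$ is at least $\frac12$ in at least half of the windows.

Given an opponent, we define a crowd that imitates it. In each step, let $\mu$ be the distribution that the opponent would use upon a purchase. Each window is independently *marked* with probability $\kappa$. The crowd plays $\mu$ in unmarked windows. In a marked window it plays a uniformly random one of $2n$ distributions, namely a minimizer and a maximizer of each $p_w$ over $\{\mu'\in C:\bar\mu'=\nu\}$.

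All these distributions produce the same reports. We can therefore couple the simulation with a real run against this crowd so that the marks are independent of the game, and the two runs agree until a gold task falls in a marked window. That event has probability at most $k\kappa$.

Consider the first verdict that is wrong for thresholds $p_l-\gamma$ and $p_u+\gamma$. Suppose that $v_w=1$ although the minimum of $p_w$ is below $p_l-\gamma$. At least $J/2$ windows have average scale at least $\frac12$. If the crowd plays the minimizer in any of them, then (1) fails on that window. The probability that it does so in none is at most $\gamma/2$. The case $v_w=0$ is symmetric, using (2).

Hence a wrong verdict occurs with probability at most $\delta+\gamma$. □

### From a Learner to a Mechanism

For the converse, the mechanism produces its own announcements by forecasting the reports. We need two lemmas. The first is an interval version of deterministic calibration.

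**Lemma 2.** *For every $\tau\in(0,\frac12]$ there are a finite set $Z$ of report distributions, a constant $c>0$, and a deterministic forecaster that chooses a distribution $P_t$ on $Z$ from the earlier reports, with the following property. For every sequence of report vectors $x_1,x_2,\dots$, every $z\in Z$, every report vector $x$, and all $s\le T$:*

$$\Big|\sum_{t=s}^TP_t(z)\big(\mathbb 1_{x_t=x}-z(x)\big)\Big|\le2\tau\sum_{t=s}^TP_t(z)+c\ln 2s.$$

*Proof.* Let $Z$ be a $\tau$-net in the maximum norm. Keep one account for each triple $(z,x,\pm)$. In period $t$, deposit $\frac1{t(t+1)}$ in it and multiply it by $1+\eta\xi_t$, where $\eta=\tau/4$ and

$$\xi_t=P_t(z)\big(\pm(\mathbb 1_{x_t=x}-z(x))-\tau\big).$$

The expected total change caused by the multiplications is bilinear in $P_t$ and the distribution of $x_t$. For any such distribution, a point mass on a nearest $z$ makes it nonpositive. By the minimax theorem, some $P_t$ makes it nonpositive for every $x_t$, and the forecaster uses this $P_t$.

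The total balance thus never exceeds the number of accounts. Lemma 1(a), with $\eta\xi_t^2\le\tau P_t(z)$, gives the claim. □

A forecast need not be a legal announcement. The second lemma repairs this without knowing the true hypothesis.

**Lemma 3.** *For every $\epsilon>0$ there are $\tau\in(0,\frac12]$ and a map $z\mapsto z^*$ on report distributions with the following property. If $C$ is in the model, $\mu\in C$, and $\|\bar\mu-z\|_\infty\le4\tau$, then some $\mu'\in C$ has $\bar\mu'=z^*$ and $\|\mu-\mu'\|_1\le\epsilon$.*

*Proof.* Hoffman's (1952) bound says that the distance to a nonempty polyhedron is at most a constant times the largest constraint violation, with the constant depending only on the constraint matrix. So there is $H>0$ such that, for every $C$ in the model, $\mu\in C$, and $\nu\in\bar C$, some $\mu'\in C$ has $\bar\mu'=\nu$ and $\|\mu-\mu'\|_1\le H\|\bar\mu-\nu\|_\infty$.

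Consider a nonempty subfamily of the sets $\bar C$. For small enough $\tau$, any point within $4\tau$ of each member is within $\epsilon/(2H)$ of a common point of all members. Otherwise, a limit of counterexamples as $\tau\to0$ would itself be a common point, which is a contradiction.

Choose $\tau\le\min(\frac12,\epsilon/(8H))$ that works for all of the finitely many subfamilies. Let $z^*$ be such a common point for the sets $\bar C$ within $4\tau$ of $z$, and put $z^*=z$ if there are none. Then $\|\bar\mu-z^*\|_\infty\le\epsilon/H$ under the assumptions of the lemma. □

*Proof of the right inequality.* Take a learner for the parameters $(p_l+\gamma,p_u-\gamma,\delta-\gamma)$ that buys at most $k$ samples. We may enforce this cap on illegal inputs too. Put $\epsilon=\gamma/(4(k+1))$, take $\tau$ from Lemma 3, and take $Z$ and $c$ from Lemma 2. Let

$$N=k+|Z|,\qquad \kappa=\min\Big(1,\ \frac{\gamma\tau}{4c\,|Z|\,(N+1)}\Big).$$

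*The mechanism.* We call the elements of $Z$ *cells*. Each cell starts *open*, with $v(z)=0$. In period $t$, the mechanism publishes

$$\sigma_{w,t}=\sum_zP_t(z)\,v_w(z).$$

It privately *submits* at most one open cell, choosing $z$ with probability $\kappa P_t(z)$. To submit $z$ is to announce $z^*$ to the learner.

If the learner buys, the period is gold and its outcome serves as the sample. If the learner issues a verdict, the cell is *closed*, and $v(z)$ equals that verdict from the next period on. After each submission the forecaster is restarted, which begins a new *epoch*.

The stock is at most $k$. There are at most $N$ submissions and $N+1$ epochs.

*Step 1: the samples are almost legal.* Fix an epoch, and condition on everything before it except the learner's private randomness. For an open cell $z$, let $a_z$ be the probability that the epoch ends by submitting $z$. Let $\mu_z$ be the distribution of its last outcome given this event.

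In each period, the outcome is independent of the private submission given the past and $\mu_t$. Therefore, with sums taken over the epoch:

$$a_z=\kappa\,\mathbb E\sum_tP_t(z),\qquad a_z\,\mu_z=\kappa\,\mathbb E\sum_tP_t(z)\,\mu_t,$$

$$a_z\big(\bar\mu_z(x)-z(x)\big)=\kappa\,\mathbb E\sum_tP_t(z)\big(\mathbb 1_{x_t=x}-z(x)\big).$$

These sums converge absolutely because $a_z\le1$. The first line shows that $\mu_z\in C$. The second line and Lemma 2 with $s=1$ give

$$a_z\|\bar\mu_z-z\|_\infty\le2\tau a_z+\kappa c.$$

Call $z$ *rare* if $a_z<\kappa c/\tau$. If $z$ is not rare, then $\|\bar\mu_z-z\|_\infty\le3\tau$. Lemma 3 then supplies $\mu_z'\in C$ within $\epsilon$ of $\mu_z$ whose report distribution is $z^*$.

*Step 2: the verdicts are right.* We build an opponent that simulates the run one epoch at a time. It draws the submitted cell $z$ according to $(a_z)$, and stops if there is no submission or $z$ is rare. Otherwise it announces $z^*$, and uses $\mu_z'$ if the learner buys.

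It then draws the last outcome of the epoch from $\mu_z$. If a sample was bought, it couples this outcome maximally with the sample and stops if the two differ. Finally, it draws the rest of the epoch from its conditional distribution.

This opponent is legal. It reproduces the real run except with probability at most

$$(N+1)\,|Z|\,\kappa c/\tau+k\epsilon\le\gamma/2.$$

So, except with probability $\delta-\gamma/2$, no stored verdict is wrong for its announcement $z^*$.

*Step 3: the scales are sound.* Let $O$ be the sum of $P_t(z)$ over all pairs $(t,z)$ with $z$ open at $t$. The expected number of submissions is $\kappa\,\mathbb E(O)$. Hence $O\le4N/(\kappa\gamma)$ except with probability $\gamma/4$.

Next, apply Lemma 1(b) with $\eta=\tau$ to the sequences $\pm P_t(z)(\bar\mu_t(x)-\mathbb 1_{x_t=x})$. Take a union bound over $z$, $x$, the sign, and $s$, with failure probabilities proportional to $\frac1{s(s+1)}$ and summing to $\gamma/4$.

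An interval $[s,T]$ meets at most $N+1$ epochs. Each piece starts no later than time $s$ on the clock of its own forecaster, so Lemma 2 applies to it with error term $c\ln2s$. Together these bounds give a constant $c_1$ such that, for all $z$ and $s\le T$:

$$\Big\|\sum_{t=s}^TP_t(z)(\bar\mu_t-z)\Big\|_\infty\le3\tau N_z+c_1\ln2s,\qquad N_z=\sum_{t=s}^TP_t(z).$$

Up to an error of at most $O$, the left side of (1) equals the sum, over cells $z$ that are eventually closed, of

$$v_w(z)\sum_{t=s}^TP_t(z)\,(p_l-p_{w,t}),$$

where $v(z)$ is the final verdict. If $N_z<c_1\ln(2s)/\tau$, this term is at most $c_1\ln(2s)/\tau$.

Otherwise, $\mu=\sum_tP_t(z)\mu_t/N_z$ lies in $C$ and satisfies $\|\bar\mu-z\|_\infty\le4\tau$. Take $\mu'$ from Lemma 3. If $v_w(z)=1$, then $p_w(\mu')\ge p_l+\gamma$. So $p_w(\mu)\ge p_l$, and the term is nonpositive.

The same argument with $1-v_w(z)$ proves (2). Both bounds hold with $R_s=4N/(\kappa\gamma)+|Z|\,c_1\ln(2s)/\tau$, and the total failure probability is at most $\delta$. □

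The theorem also shows that some assumption on the crowd is necessary. If the only hypothesis contains all distributions, the opponent can keep announcing unanimous random reports. Every verdict is then wrong, so $G=\infty$.

## One Reliable Worker

Theorem 1 turns the design of a mechanism into a problem of hypothesis testing. We now solve that problem for our main example.

**Theorem 2.** *Fix $q,p_u\in(\frac12,1)$. In the model with one reliable worker, for all $n\ge3$, $p_l\in[\frac12,p_u)$, and $\delta\le\frac1{10}$:*

$$G(p_l,p_u,\delta)=\Theta\Big(\Big(\frac n\Delta+\frac1{\Delta^2}\Big)\ln\frac1\delta\Big),$$

*with constants that depend only on $q$ and $p_u$.*

*Proof of the upper bound.* By Theorem 1 with $\gamma=\min(\Delta/4,\delta/2)$, it suffices to prove this bound for $K$, for arbitrary thresholds with gap $\Delta$.

*The learner.* The channel from $\theta$ to a reliable report is invertible. Hence, for $\nu\in\bar C_j$, exactly one $\mu^j\in C_j$ has report distribution $\nu$.

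The learner keeps a set $L$ of live candidates, initially all workers, and we write $m=|L|$. It drops $j$ whenever the announcement is outside $\bar C_j$. It buys if $p_w(\mu^i)>p_u$ and $p_w(\mu^j)<p_l$ for some $w$ and some live $i,j$. Otherwise it issues a verdict that is right under every live hypothesis.

For live $i,j$, define (with $0/0=0$)

$$\phi_{ij}=\frac{\mu^i-\mu^j}{\mu^i+\mu^j},\qquad D_{ij}=\sum_\omega\frac{(\mu^i(\omega)-\mu^j(\omega))^2}{\mu^i(\omega)+\mu^j(\omega)},$$

$$\chi_{ij}=\phi_{ij}-\mathbb E_{\mu^j}(\phi_{ij})-D_{ij}/4.$$

After buying the outcome $\omega$, the learner adds $\frac1m\sum_{i\in L}\chi_{ij}(\omega)$ to a penalty $F_j$ of each live $j$. This increment is at most $2$.

Let $\varepsilon_m=e^{-2m(q-1/2)^2}$. Purchases made while $\varepsilon_m\le\Delta$ form stage $0$. Afterwards, each value $m\ge2$ forms its own stage. Penalties are reset to zero when a stage begins. A candidate is dropped when her penalty exceeds $4\ln(2/\delta)$ in stage $0$, or $4\ln(2^m/\delta)$ in stage $m$.

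*Correctness.* We have $|\phi_{ij}|\le1$ and $\mathbb E_{\mu^j}(\phi_{ij}^2)\le D_{ij}$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ then gives $\mathbb E_{\mu^j}(e^{\chi_{ij}/4})\le1$.

By convexity, $e^{F_j/4}$ is a supermartingale within each stage when $C_j$ is true. So the true candidate is dropped with probability at most $\delta/2+\sum_{m\ge2}\delta2^{-m}=\delta$.

*Progress.* Since $\phi_{ji}=-\phi_{ij}$ and $\mathbb E_{\mu^i}(\phi_{ij})-\mathbb E_{\mu^j}(\phi_{ij})=D_{ij}$, we have $\chi_{ij}+\chi_{ji}=D_{ij}/2$ for every outcome. Each purchase therefore raises the total penalty by exactly $S/4$, where $S=\frac1m\sum_{i,j\in L}D_{ij}$. We claim that

$$S\ge\frac{\Delta^2}{64\max(\Delta,\varepsilon_m)}. \tag{3}$$

Pick $i\in L$ with $\sum_{j\in L}D_{ij}\le S$, and put $f=\sqrt{\mu^i}$. Since $\|\sqrt{\mu^i}-\sqrt{\mu^j}\|_2^2\le D_{ij}$, we have $\sum_{j\in L}\|f-\sqrt{\mu^j}\|_2^2\le S$.

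Use $(\theta,Y_1,\dots,Y_n)$ as coordinates for outcomes. Let $\Pi_j$ be the orthogonal projection onto functions of the form $g\cdot\sqrt{q^{Y_j}(1-q)^{1-Y_j}}$, where $g$ does not depend on $Y_j$. These projections commute, and $\Pi_j$ fixes $\sqrt{\mu^j}$. With $\Pi=\prod_{j\in L}\Pi_j$, we obtain, as in the inequality of Efron and Stein (1981):

$$\|f-\Pi f\|_2^2\le\sum_{j\in L}\|f-\Pi_jf\|_2^2\le S.$$

Let $E$ be the event that the majority report of $L$ is wrong, with ties broken by a fixed rule. The function $(\Pi f)^2$ is a sub-probability measure under which the $Y_j$, $j\in L$, are independent with mean $q$. By Hoeffding's inequality, it gives $E$ mass at most $\varepsilon_m$. Hence $\sqrt{\mu^i(E)}\le\sqrt S+\sqrt{\varepsilon_m}$.

Because the learner buys, some live $\mu^j$ is at total variation distance at least $\Delta/2$ from $\mu^i$. The two distributions have the same reports, and $E$ contains exactly one value of $\theta$ for each report vector. Their distance therefore equals $\sum_{\omega\in E}|\mu^i(\omega)-\mu^j(\omega)|$. By the Cauchy–Schwarz and triangle inequalities:

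$$\frac\Delta2\le\sqrt S\Big(\sqrt{\mu^i(E)}+\sqrt{\mu^j(E)}\Big)\le\sqrt S\Big(2\sqrt{\mu^i(E)}+\sqrt S\Big)\le3S+2\sqrt{S\varepsilon_m}.$$

One of the last two terms is at least $\Delta/4$, which proves (3).

No penalty exceeds its threshold by more than $2$. So stage $0$ has at most $256\,n\,(4\ln(2/\delta)+2)/\Delta$ purchases, and stage $m$ has at most $256\,m\,\varepsilon_m\,(4\ln(2^m/\delta)+2)/\Delta^2$. The latter bounds sum to $O(\Delta^{-2}\ln(1/\delta))$. □

*Proof of the lower bound.* Put $\lambda=\frac{3\Delta}{2(2p_u-1)}\le\frac34$. Choose $p^+\in(p_u,\frac{1+p_u}2)$ so close to $p_u$ that $p^-=p^+-\lambda(2p^+-1)<p_l$. Choose $\gamma\le\delta/10$, admissible in Theorem 1, with $p^+>p_u+\gamma$ and $p^-<p_l-\gamma$. Consider a learner for $(p_l-\gamma,p_u+\gamma,\delta')$, where $\delta'=\delta+\gamma$, that buys at most $k$ samples.

Let $\theta^0$ be a uniform bit, and let $\theta^1$ be $\theta^0$ flipped with probability $\lambda$. For $j\le n-2$, generate reports with independent noise as follows.

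- Worker $j$ reports $\theta^1$ with accuracy $q$.
- Every other worker $i<n$ reports $\theta^0$ with accuracy $q$.
- Worker $n$ reports $\theta^0$ with accuracy $p^+$.

Taking $\theta=\theta^0$ gives a distribution $\mu_j$ that lies in $C_i$ for all $i<n$ with $i\ne j$. Taking $\theta=\theta^1$ gives $\mu_j'\in C_j$. The two have the same reports, but $p_n(\mu_j)=p^+$ and $p_n(\mu_j')=p^-$.

Let $\mu_0$ be the corresponding distribution with no flips. Pointwise, $\mu_j'\ge(1-\lambda)\mu_0$ and $\mu_j\le(1+\frac\lambda{1-q})\mu_0$. Hence $\mu_j'\ge e^{-c\lambda}\mu_j$ with $c=2+\frac1{1-q}$.

Under $C_{n-1}$, let the opponent run phases $j=1,\dots,n-2$, using $\mu_j$ in phase $j$ until a verdict is issued. With probability at least $1-\delta'$, all verdicts have $v_n=1$. At least half of the phases always contain at most $2k/(n-2)$ purchases. So, for some $j$, phase $j$ contains at most this many purchases and ends with $v_n=1$ with probability at least $(1-\delta')/2$.

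Under $C_j$, an opponent can play the same earlier phases and use $\mu_j'$ in phase $j$. The same event is now an error, so

$$\delta'\ge e^{-2c\lambda k/(n-2)}\,(1-\delta')/2.$$

This gives $k=\Omega(n\Delta^{-1}\ln(1/\delta))$.

For the other term, apply the construction with three workers, and let the remaining workers give constant reports. On the 16 possible outcomes, $\mu_1'\ge\mu_0/4$ is bounded below by a constant, and $\|\mu_1-\mu_1'\|_1\le2\lambda$. Thus $\mathrm{KL}(\mu_1\|\mu_1')=O(\Delta^2)$.

The learner's first verdict tests $\mu_1$ against $\mu_1'$ with $k$ samples and errors at most $\delta'$. The two error probabilities of any test between $P$ and $Q$ sum to at least $\frac12e^{-\mathrm{KL}(P\|Q)}$ (Bretagnolle and Huber 1979). Hence $k=\Omega(\Delta^{-2}\ln(1/\delta))$. □

Each additional suspect thus costs order $1/\Delta$ gold tasks, rather than the $1/\Delta^2$ needed to estimate a proficiency. While many candidates remain, either their majority is almost always right, or their hypotheses are easy to tell apart.

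## PeeRBoost

The mechanism of Theorem 1 forecasts the joint distribution of all reports, so its running time and slack are impractical. We now give a direct mechanism with explicit slack. Its stock is optimal in $n$ and $\delta$ for one reliable worker.

A *referee* $j$ is a rule that turns the reports into an estimate $e_{jw}(X)$ of each $Y_w$. We assume that all estimates lie in one interval of length $b$ that contains $[0,1]$. Put $\epsilon=\Delta/12$. Referee $h$ is *accurate* if $|\mathbb E_{\mu_t}(e_{hw})-p_{w,t}|\le\epsilon$ for all $w$ and $t$. Our only assumption on the crowd is that one of $m$ given referees is accurate.

Account $A_{jw}$ collects referee $j$'s evidence that $w$ is overpaid, and $B_{jw}$ collects evidence that she is underpaid. When referees conflict, both kinds of account can grow. A treasury $V$ pays for this growth in gold periods, and gold is posted at the rate that keeps the expected total from rising. Feints enlarge the treasury, which makes gold less likely.

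**Algorithm 1: PeeRBoost**

**Data:** $\eta=\frac{\epsilon}{4b^2}$, $\Lambda=\frac1\eta\ln\frac6\delta$, $l=p_l+3\epsilon$, $u=p_u-3\epsilon$, $d_t=\frac1{2mn\,t(t+1)}$.

Initially all referees are live, $V=1$, and $A_{jw}=B_{jw}=F_j=0$. The index $j$ ranges over live referees. In period $t$:

1. Add $d_t$ to every $A_{jw}$ and $B_{jw}$.
2. Set the reputation $\rho_w=\sum_jB_{jw}\big/\sum_jA_{jw}$, and publish $\sigma_w=\frac{\rho_w}{\rho_w+1}$.
3. Set $M=\sum_{j,w}\sigma_wA_{jw}$, $\alpha_{jw}=\sigma_wA_{jw}/M$, and $\beta_{jw}=(1-\sigma_w)B_{jw}/M$. Post a gold task with probability $\frac M{M+V}$.
4. Obtain the reports, and set $D=\sum_{j,w}(\beta_{jw}-\alpha_{jw})e_{jw}$. Let $score_{jw}$ be $Y_w$ if the task is gold, and $e_{jw}$ otherwise.
5. Multiply $A_{jw}$ by $1+\eta\sigma_w(l-score_{jw})$, and $B_{jw}$ by $1+\eta(1-\sigma_w)(score_{jw}-u)$.
6. If the task is gold, multiply $V$ by $1+\eta(6\epsilon-D)$, and add to each $F_j$ the amount
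$$\sum_w\big[(\beta_{jw}-\alpha_{jw})(e_{jw}-Y_w)-2\epsilon(\alpha_{jw}+\beta_{jw})\big].$$
7. Remove the referees with $F_j>\Lambda$. If none remain, publish zero scales and use no gold from then on.

By step 2, $\alpha$ and $\beta$ are probability distributions on pairs $(j,w)$ with the same marginal on $w$. In particular, $|D|\le b$.

### Property 1: Bounded Use of Gold Tasks

**Theorem 3.** *With probability at least $1-2\delta/3$, no live account exceeds $6/\delta$ at the end of any period, the accurate referee is never removed, and the total number of gold tasks is at most*

$$\frac{3m\Lambda}\epsilon=\frac{1728\,m\,b^2}{\Delta^2}\ln\frac6\delta.$$

*Proof.* Let $\Phi_t$ be $V+1/t$ plus all live accounts $A_{jw},B_{jw}$ at the start of period $t$. The deposits are covered by the decrease of $1/t$, and removals only lower $\Phi_t$.

Fix the outcome of the period, and recall that $u-l=6\epsilon$. Without gold, step 5 changes the total by $\eta M(D-6\epsilon)$. With gold, the terms $Y_w$ cancel, so step 5 changes it by $-6\eta M\epsilon$, and step 6 adds $\eta V(6\epsilon-D)$. The expected change is at most

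$$\frac V{M+V}\,\eta M(D-6\epsilon)+\frac M{M+V}\,\eta V(6\epsilon-D)=0.$$

So $\Phi_t$ is a nonnegative supermartingale with $\Phi_1=2$. It stays at most $6/\delta$ except with probability $\delta/3$.

On this event, consider the first $N$ gold periods. Since $\eta(6\epsilon-D)^2\le4\eta b^2=\epsilon$, Lemma 1(a) applied to $V$ shows that their values of $D$ sum to at least $5\epsilon N-\Lambda$.

Each gold period raises the sum of all penalties by exactly $D-4\epsilon$, again because the terms $Y_w$ cancel. No penalty exceeds $\Lambda+2b\le2\Lambda$. Therefore $\epsilon N-\Lambda\le2m\Lambda$, which gives the bound on $N$.

Finally, let $h$ be the accurate referee. In a gold period, put $r=\sum_w(\alpha_{hw}+\beta_{hw})\le2$ and

$$\xi_t=\sum_w(\beta_{hw}-\alpha_{hw})(e_{hw}-Y_w)-\epsilon r.$$

Put $\xi_t=0$ in other periods. Then $\xi_t$ has nonpositive conditional mean, and $\eta\xi_t^2\le2\eta(b+\epsilon)^2r\le\epsilon r$. The increment of $F_h$ is $\xi_t-\epsilon r\le\xi_t-\eta\xi_t^2$. By Lemma 1(b), $F_h$ stays at most $\Lambda$ except with probability $\delta/3$. □

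We make this bound a hard cap by stopping the mechanism if it would be exceeded. This changes nothing on the event of Theorem 3.

### Property 2: Sound Payments on Every Interval

**Theorem 4.** *PeeRBoost is sound with failure probability $\delta$ and slack*

$$R_s=\frac{96\,b^2}\Delta\ln\frac{12\,mn\,s(s+1)}\delta.$$

*Proof.* All sums run over $[s,T]$, and we omit the subscript $t$. On the event of Theorem 3, Lemma 1(a) applied to $A_{hw}$ gives

$$\sum\sigma_w\big(l-score_{hw}-\epsilon/4\big)\le\frac1\eta\ln\frac6{\delta d_s}.$$

The variable $\xi=\sigma_w(score_{hw}-p_w-\epsilon)$ has nonpositive conditional mean, whether or not the task is gold. It also satisfies $\eta\xi^2\le\epsilon\sigma_w$. By Lemma 1(b), except with probability $\delta d_s/3$:

$$\sum\sigma_w\big(score_{hw}-p_w-2\epsilon\big)\le\frac1\eta\ln\frac3{\delta d_s}.$$

Adding these inequalities and using $l-9\epsilon/4\ge p_l$ yields (1). The same argument with $B_{hw}$ and $\xi=(1-\sigma_w)(p_w-score_{hw}-\epsilon)$ yields (2). Over all $w$, all $s$, and both inequalities, the new failure probabilities sum to at most $\delta/3$. □

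The two theorems apply to several kinds of crowds with binary answers.

- **One reliable worker.** Let each worker $j$ be a referee, with $e_{jj}=q$ and $e_{jw}=\frac12+\frac{\mathbb 1_{X_w=X_j}-1/2}{2q-1}$ for $w\ne j$. The reliable worker's estimates are unbiased. Here $m=n$ and $b=1/(2q-1)$, and a period takes $O(n^2)$ arithmetic operations.
- **Unknown accuracy.** Suppose we know only that $q\ge q_0>\frac12$, and put $b=1/(2q_0-1)$. Begin with $\lceil b^2\ln(2/\delta)/(2\epsilon^2)\rceil$ gold periods at scale zero. Give referee $j$ the larger of $q_0$ and her empirical accuracy, denoted $\hat q_j$, in place of $q$. The reliable worker's bias is at most $b|q-\hat q_h|$, which by Hoeffding's inequality exceeds $\epsilon$ with probability at most $\delta$. The initial periods are added to the stock and the slack.
- **Many reliable workers.** If a fraction $f$ of the workers is reliable, use $\lceil f^{-1}\ln(1/\delta)\rceil$ random workers as referees. They include a reliable one except with probability $\delta$, and the stock no longer depends on $n$.
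- **Tasks of varying difficulty.** Suppose that an unknown set of $r\ge\ln(1/\epsilon)/(2(q_0-\frac12)^2)$ workers err independently given the task, each with probability at most $1-q_0$. The others may even copy their reports. Let every set of $r$ workers be a referee that scores by agreement with its majority. One of these is accurate, with $m=\binom nr$ and $b=1$.

### Property 3: Small Gains from Manipulation

Soundness also limits what strategic workers can gain. Let the base payment be $1$. Let proficiency $p$ cost $c(p)\ge0$, where $c$ is convex, differentiable, and nondecreasing, with $c(p_l)\le1$.

**Corollary 1.** *Suppose that (1) and (2) hold, and consider $N$ consecutive periods starting at $s$. Every worker's payments minus costs are at most $N(1-c(p_l))+c'(p_l)R_s$. A worker with constant proficiency $p^*>p_u$ obtains at least $N(1-c(p^*))-R_s/(p^*-p_u)$.*

*Proof.* We have

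$$\sigma-c(p)\le\sigma(1-c(p))\le1-c(p_l)+c'(p_l)\,\sigma\,(p_l-p).$$

Summing and applying (1) gives the first claim. The second follows directly from (2). □

Thus, as long as one referee stays accurate, no member of any coalition gains more than $c(p^*)-c(p_l)$ per task over working at proficiency $p^*$, apart from a logarithmic term.

## Conclusion

We have determined how much ground truth is needed to scale payments indefinitely against an adaptive, colluding crowd. For every finite family of linear hypotheses, the answer is the sample complexity of the announced game, up to an arbitrarily small change of parameters. In particular, one unknown reliable worker and a finite stock of gold tasks can replace the trusted estimator that PropeRBoost consults on every scored task.

Our model assumes that all workers answer the same tasks and cannot recognize a fresh gold task. It also assumes the reliable worker's behavior instead of deriving it in equilibrium, and the incentive guarantee is approximate. It remains open whether the optimal stock of Theorem 2 can be combined with the running time and slack of PeeRBoost.
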